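# When Partial AUC meets Floating Bodies: Maximizing the True Partial AUC with a Global Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic methods for partial AUC (pAUC) maximization are known to reach stationary points of a surrogate loss. We prove global guarantees for the true pAUC of linear scorers, assuming only that each class has a log-concave density. Let $L$ be one minus the normalized pAUC in any one-way or two-way window, and let $\mathrm{OPT}$ be its infimum. Every stationary point of $L$ satisfies $L(1-L)\le \mathrm{OPT}$. When $\mathrm{OPT}<1/4$, a mini-batch perceptron attains $L\le \mathrm{OPT}+O(\mathrm{OPT}^2)+\epsilon$ in fully polynomial time. For a small two-way window with sides $\alpha,\beta$, we obtain the approximation ratio $(1+2\alpha)(1+2\beta)$ with no condition on $\mathrm{OPT}$. The orders of both error terms are optimal for efficient statistical query algorithms that return a linear scorer.

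The proofs combine a distributionally robust form of pAUC with a sharp geometric inequality. If a hyperplane splits a log-concave measure into masses $p$ and $1-p$, then every halfspace containing the centroid of the section has mass at least $p(1-p)$.

## 1. Introduction

The ROC curve of a score function traces the true positive rate (TPR) against the false positive rate (FPR) as the threshold moves. Partial AUC is the area under this curve inside a window of acceptable error rates. One-way pAUC (OPAUC) bounds the FPR, and two-way pAUC (TPAUC) also bounds the miss rate. Methods for maximizing it include structured SVMs (Narasimhan & Agarwal, 2017) and mini-batch methods (Kar et al., 2014). Zhu et al. (2022) expressed the selection of hard examples through distributionally robust optimization (DRO) and obtained stochastic methods with non-convex convergence rates.

Those rates concern stationarity of a surrogate, so they do not say how much pAUC the learned model has. Even the global minimizer of the surrogate can lose a constant factor in the true loss (Proposition 1). Some assumption on the data is needed for a stronger statement, since even weak agnostic learning of halfspaces is believed to be hard (Daniely, 2016).

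We show that log-concavity of the two classes is enough. The classes may be skewed and may have unrelated shapes. We assume no margin, no link function, and no optimality of linear scorers among all scorers. Our contributions are as follows.

- We prove that the centroid of a hyperplane section of a log-concave measure has halfspace depth at least $p(1-p)$. It follows that linear chance constraints are convex up to a second-order change in the risk level, in every dimension and without symmetry.
- We show that stationary points of the true pAUC loss satisfy $L(1-L)\le\mathrm{OPT}$ in every window. A stochastic algorithm reaches loss $\mathrm{OPT}+O(\mathrm{OPT}^2)+\epsilon$ from $\tilde O(d/\epsilon^4)$ examples for a fixed window.
- For small two-way windows, we show how to match any achievable set of ROC points up to second-order terms. This removes the condition on $\mathrm{OPT}$.
- We prove statistical query lower bounds of the same orders.

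We know of no earlier fully polynomial algorithm for the true pAUC, or even the true AUC, whose approximation ratio tends to one for all log-concave classes.

## 2. Related Work

**Surrogate optimization.** The analysis of Zhu et al. (2022) has been extended and improved by Hu et al. (2023), Zhou et al. (2025) and Chen et al. (2025). All of these works bound the stationarity or suboptimality of a surrogate. We borrow the DRO view of Zhu et al. and apply it to the 0–1 pairwise loss.

**Global guarantees.** For two Gaussian classes, the optimal linear rules are classical (Anderson & Bahadur, 1962; Su & Liu, 1993). Learning theory usually assumes a well-behaved marginal and arbitrary labels, which is incomparable to our assumption. In that model, fully polynomial algorithms achieve a constant factor (Awasthi et al., 2017). Additive error $\epsilon$ (Kalai et al., 2008) or ratio $1+\epsilon$ (Daniely, 2015) takes time $d^{f(\epsilon)}$.

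**Floating bodies.** A floating body is what remains of a measure after all halfspaces of a given mass are cut off. For *symmetric* log-concave measures, upper quantiles of linear forms are convex in the form. This goes back to Meyer & Reisner (1991) and Ball; see Bobkov (2010). It underlies the algorithms of Lagoa et al. (2005) and Anderson & Rademacher (2020). Without symmetry it fails, already for a triangle (Nagy et al., 2019). The standard substitute is conditional value at risk (Nemirovski & Shapiro, 2006), which by the inequality of Grünbaum (1960) loses at most a factor $e$ in the risk level.

Theorem 1 replaces this factor by $1+O(q)$ at risk level $q$. Its proof reduces to planar convex sets through the bodies of Ball (1988), as in the symmetric theory. The remaining planar step is elementary, and special cases of it may have been noticed before.

## 3. Preliminaries

Let $P_+$ and $P_-$ be the distributions of positive and negative examples on $\mathbb R^d$. We can sample from each. A vector $w\neq0$ is identified with the linear scorer $x\mapsto w\cdot x$. The letters $c,C$ denote absolute positive constants.

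**pAUC.** A window is a pair $(\alpha,\beta)\in(0,1]^2$ that bounds the miss rate $1-\mathrm{TPR}$ by $\alpha$ and the FPR by $\beta$. Put $\kappa=\min(\alpha,\beta)$. For a scorer $h$ with continuously distributed scores, the *hard sets* are the lowest-scored set $A_h$ of $P_+$-mass $\alpha$ and the highest-scored set $B_h$ of $P_-$-mass $\beta$. The loss is
$$L(h)=L_{\alpha,\beta}(h)=\Pr\big(h(x_+)\le h(x_-)\mid x_+\in A_h,\ x_-\in B_h\big).$$
Thus $1-L$ is the normalized TPAUC. Taking $\alpha=1$ gives OPAUC, and $\alpha=\beta=1$ gives AUC. Let $\mathrm{OPT}=\inf_{w\ne0}L(w)$.

We say that $h$ *meets* $(a,b)$ if some threshold $\theta$ has $P_+(h\le\theta)\le a$ and $P_-(h>\theta)\le b$. Writing scores through their quantiles gives
$$L(h)=\frac1{\alpha\beta}\,\mathrm{area}\{(a,b)\in[0,\alpha]\times[0,\beta]:\ h\text{ does not meet }(a,b)\}.\tag{1}$$

**DRO.** The following is the 0–1 version of the CVaR formulation of Zhu et al. (2022).

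**Lemma 1.** $L(h)$ is the maximum of $(Q_+\times Q_-)\big(h(x_+)\le h(x_-)\big)$ over probability measures $Q_+\le P_+/\alpha$ and $Q_-\le P_-/\beta$. Conditioning on the hard sets attains the maximum.

Indeed, $Q_+(h\le t)\le\min\{1,P_+(h\le t)/\alpha\}$ for every $t$, with equality for the hard set. The same holds for upper tails of $Q_-$.

**Log-concavity.**

**Assumption 1.** $P_+$ and $P_-$ have log-concave densities.

We use three standard facts (see Lovász & Vempala, 2007, Section 5, and Brazitikos et al., 2014).

- **(F1)** Log-concavity is preserved by products, surjective affine maps, and conditioning on halfspaces.
- **(F2)** A log-concave density $f$ on $\mathbb R$, with standard deviation $\sigma$ and distribution function $F$, satisfies $1/(\sqrt{12}\,\sigma)\le\sup f\le1/\sigma$. Its hazard rates are monotone, so $f(t)\ge\min\{F(t),1-F(t)\}\sup f$.
- **(F3)** A log-concave $X$ satisfies $\Pr\big(\|X\|>u\,(\mathrm E\|X\|^2)^{1/2}\big)\le e^{1-u}$.

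**Normalization.** Let $\mu$ and $\Sigma$ be the mean and covariance of $x_+-x_-$. The problem is invariant under invertible linear maps. From $\tilde O(d)$ examples one obtains, with probability $0.99$, coordinates and an estimate $\hat\mu$ such that
$$\tfrac12I\preceq\Sigma\preceq2I,\qquad \|\hat\mu-\mu\|\le1\tag{2}$$
(Adamczak et al., 2010). Both algorithms below begin with this step and start from $w_1=\hat\mu/\|\hat\mu\|$.

Finally, let $\Psi(p)=p(1-p)$ for $p\le1/2$, and $\Psi(p)=1/4$ otherwise. For $q<1/4$ let
$$\Lambda(q)=\frac{1-\sqrt{1-4q}}2=q+q^2+O(q^3).$$
Then $\Psi(p)\le q$ if and only if $p\le\Lambda(q)$. Also $\Lambda(q)\le q+4q^2$.

## 4. DRO meets Floating Bodies for pAUC Maximization

The gradient of a halfspace probability is proportional to the centroid of the boundary section (see, e.g., Gouriéroux et al., 2000). We first show that this local object carries global information. All proofs are in the appendix.

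### 4.1 The depth of a section centroid

For a density $f$ and a hyperplane $H=\{x:w\cdot x=t\}$, the *section centroid* is $\int_Hxf\big/\int_Hf$. It is the conditional mean of $X$ given $w\cdot X=t$.

**Theorem 1.** Let $X$ have a log-concave density on $\mathbb R^d$. Suppose the two sides of a hyperplane have masses $p$ and $1-p$, with $0<p<1$, and let $\bar x$ be its section centroid. Then for every $v\neq 0$,
$$\Pr(v\cdot X\le v\cdot\bar x)\ \ge\ p(1-p).$$

**Remark:** The bound is attained for every $p$. Take the uniform law on the triangle $\{x,y\ge0,\ x+y\le1\}$ and the chord from the origin to $(1-p,p)$. The line through $(1-p,0)$ and $(0,p)$ passes through the midpoint of the chord and cuts off mass $p(1-p)$.

**Corollary 1.** Let $X$ have a log-concave density and let $q<1/4$. If affine functions $\ell_1,\dots,\ell_r$ satisfy $\Pr(\ell_i(X)>0)\le q$, then every nonnegative combination $\ell$ of them satisfies $\Pr(\ell(X)>0)\le\Lambda(q)$.

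**Remark:** The feasible set of a linear chance constraint at level $q$ therefore has its convex hull inside the feasible set at level $q+q^2+O(q^3)$. Grünbaum's inequality gives level $eq$.

### 4.2 Stationary points of the true pAUC

The hard sets of a linear scorer are halfspaces, so the worst-case distributions in Lemma 1 are again log-concave. These distributions give the exact loss of the current scorer and a lower bound on the loss of every competitor. This lets us apply Theorem 1 in any window.

**Theorem 2.** Let $h,g$ be score functions such that $(h(x),g(x))$ has a log-concave density on $\mathbb R^2$ in each class. Put $p=L(h)$ and suppose $L(g)<p(1-p)$. Then
$$\limsup_{\tau\downarrow0}\frac{L(h+\tau g)-L(h)}{\tau}\ \le\ -\frac{p(1-p)\,\big(p(1-p)-L(g)\big)}{\sqrt{12}}\cdot\frac{\sigma_g}{\sigma_h}\ <\ 0 .$$
Here $\sigma_h$ and $\sigma_g$ are the standard deviations of $h(x_+)-h(x_-)$ and $g(x_+)-g(x_-)$ on the hard sets of $h$.

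In particular, under Assumption 1, every linear scorer $w$ without a first-order descent direction satisfies $L(w)(1-L(w))\le\mathrm{OPT}$.

**Remark:** When $\mathrm{OPT}<1/4$, no stationary point has loss strictly between $\Lambda(\mathrm{OPT})$ and $1-\Lambda(\mathrm{OPT})$. The first statement does not require linearity. It applies to a network $h$ and any function $g$ in its tangent space, provided the two scores are jointly log-concave in each class.

### 4.3 Optimization algorithm and convergence

Algorithm 1 selects hard examples within a mini-batch. It then updates on a single pair, the one that is only just misordered. If more than half of the pairs are misordered, it uses the median pair. Given the score differences, the mean of the update is a section centroid.

The rule resembles semi-hard mining (Schroff et al., 2015), and its analysis uses the perceptron argument of Novikoff (1962).

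> **Algorithm 1** (Borderline Perceptron). Input: an even integer $m$, and $T$.
>
> For $t=1,\dots,T$:
> 1. Draw $\lceil m/\alpha\rceil$ positives and $\lceil m/\beta\rceil$ negatives. Keep the $m$ positives with the lowest scores under $w_t$ and the $m$ negatives with the highest.
> 2. Shuffle both lists, pair them up, and form the $m$ differences $x_+-x_-$.
> 3. Let $\hat L_t$ be the fraction of differences with score at most $0$. Let $k=m\min(\hat L_t,1/2)$.
> 4. Let $z_t$ be the difference with the $k$-th smallest score, or $z_t=0$ if $k=0$. Set $w_{t+1}=w_t+z_t$.
>
> Return the iterate $\hat w=w_t$ with the smallest $\hat L_t$.

**Theorem 3.** Suppose Assumption 1 holds and $\epsilon\in(0,1)$. For any window, Algorithm 1 with $m=\tilde O(\epsilon^{-2})$ and $T=\tilde O(d/(\kappa\epsilon)^2)$ ensures, with probability at least $0.9$,
$$\Psi(L(\hat w))\le\mathrm{OPT}+2\epsilon .$$
In particular, if $\mathrm{OPT}+2\epsilon<1/4$, then
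$$L(\hat w)\le\mathrm{OPT}+4\,\mathrm{OPT}^2+6\epsilon .$$
The algorithm uses $\tilde O(d/(\kappa^3\epsilon^4))$ examples and $\mathrm{poly}(d,1/\kappa,1/\epsilon)$ arithmetic operations.

**Remark:** If the best linear scorer has normalized pAUC $0.95$, the guarantee exceeds $0.947$ for small $\epsilon$. The dependence on $\epsilon$ is the $\epsilon^{-4}$ that Zhu et al. obtain for stationarity of the OPAUC surrogate.

## 5. Floating Bodies for TPAUC Maximization in Small Windows

In a small two-way window, the normalized loss may exceed $1/4$ even when the classes are well separated. We then apply Theorem 1 to each class separately.

Write $a^\sharp=a+2a^2$. Algorithm 2 takes a finite set $\mathcal T\subset(0,1/5]^2$ of target ROC points.

> **Algorithm 2** (Borderline Perceptron with targets). Input: $\mathcal T,\epsilon,m,T$.
>
> For $t=1,\dots,T$:
> 1. Draw $m$ positives and $m$ negatives, and score them by $w_t$.
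> 2. For each $(a,b)\in\mathcal T$, pair the $\lceil m(a^\sharp+4\epsilon)\rceil$-th lowest positive with the $\lceil m(b^\sharp+4\epsilon)\rceil$-th highest negative.
> 3. If the positive scores higher in every pair, return $w_t$. Otherwise let $z_t=x_+-x_-$ for the first pair that fails, and set $w_{t+1}=w_t+z_t$.

**Theorem 4.** Suppose Assumption 1 holds and $\epsilon\le1/100$.

(i) Suppose one linear scorer meets every point of $\mathcal T$. With $m=\tilde O(\epsilon^{-2})$ and $T=\tilde O(d/\epsilon^2)$, and with probability at least $0.9$, Algorithm 2 returns a linear scorer that meets $(a^\sharp+6\epsilon,\ b^\sharp+6\epsilon)$ for every $(a,b)\in\mathcal T$.

(ii) Let $\alpha,\beta\le1/5$. From $\tilde O(d/(\kappa\epsilon)^4)$ examples and in time $2^{O(1/\epsilon)}\mathrm{poly}(d,1/\kappa)$, one can find with probability at least $0.8$ a linear scorer $w$ with
$$L(w)\le(1+2\alpha)(1+2\beta)\,\mathrm{OPT}+O(\epsilon).$$

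**Remark:** With a single target, part (i) solves linear Neyman–Pearson classification up to second-order terms in fully polynomial time. Part (ii) enumerates candidate ROC curves. Its running time is exponential in $1/\epsilon$, but the exponent of $d$ is fixed.

## 6. Lower Bounds

A statistical query (SQ) algorithm (Kearns, 1998) submits functions $\phi:\mathbb R^d\to[0,1]$. It receives $\mathrm E_{P_+}\phi$ and $\mathrm E_{P_-}\phi$ up to an adversarial error, called the tolerance. The next result uses the hidden-direction method of Diakonikolas et al. (2017).

**Theorem 5.** For every integer $k\ge1$ there is $c_k>0$ with the following property. Fix a window and $\eta\in(0,1]$ with $\eta\max(\alpha,\beta)\le c_k$, and let $d$ be large enough. Consider any SQ algorithm that makes $d^k$ queries of tolerance $d^{-k}$ and returns a linear scorer $w$. There are log-concave classes with $\mathrm{OPT}\le\eta$, and valid answers to the queries, such that with probability at least $0.9$,
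$$L(w)\ \ge\ \mathrm{OPT}+c_k\max(\alpha,\beta)\,\eta^2 .$$

**Remark:** For OPAUC and AUC we have $\alpha=1$, so the quadratic term in Theorem 3 has the right order. For constant $\eta$ and small windows, the $O(\alpha+\beta)$ term in Theorem 4(ii) has the right order.

The DRO surrogates lose a first-order term.

**Proposition 1.** There is $c>0$ such that the following holds for every one-way window. There are log-concave classes in $\mathbb R^2$, with arbitrarily small $\mathrm{OPT}>0$, on which the linear scorer minimizing either OPAUC objective of Zhu et al. (CVaR or KL, with the squared hinge loss) has $L\ge(1+c)\,\mathrm{OPT}$.

## 7. Conclusions

For log-concave classes, the true pAUC of linear scorers can be maximized up to a second-order error, and efficient SQ algorithms with linear output cannot avoid an error of that order. The algorithms apply to a linear head on any fixed log-concave representation. They do not train hidden layers, and we have not evaluated them experimentally. Two questions remain open: what can be guaranteed for OPAUC when $\mathrm{OPT}\ge1/4$, and whether Theorem 4(ii) admits a running time polynomial in $1/\epsilon$.

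## A. Proofs

We start with two lemmas.

**Lemma 2.** Let $K\subset\mathbb R^2$ be a convex body of area $1$ with the origin in its interior. Suppose the origin is the midpoint of the vertical chord through it, and that this chord splits $K$ into areas $p$ and $1-p$. Then $K\cap\{y\ge0\}$ has area at least $p(1-p)$.

*Proof.* After an area-preserving scaling of the axes, the chord has endpoints $(0,\pm1)$. Let the horizontal chord run from $(-a,0)$ to $(b,0)$. A supporting line at $(0,-1)$ is not vertical, so $K\subset\{y\ge-1+\lambda x\}$ for some $\lambda$.

Form $K'\subset K$ by replacing the upper part of $K$ with the triangle with vertices $(-a,0)$, $(b,0)$, $(0,1)$. Let $r$ and $l$ be the areas of $K'$ to the right and left of the vertical axis.

Take $(x,y)\in K$ with $x\ge0\ge y$. The segment from this point to $(0,1)$ crosses the horizontal axis at $x/(1-y)\le b$, so $y\le1-x/b$. Hence the right part of $K'$ lies in
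$$\{x\ge0,\ -1+\lambda x\le y\le1-x/b\}.$$
This region has area $2/(1/b+\lambda)$ when $1/b+\lambda>0$. Therefore $1/r\ge(1/b+\lambda)/2$, whatever the sign of the right side. Likewise $1/l\ge(1/a-\lambda)/2$. Adding,
$$\frac1r+\frac1l\ \ge\ \frac12\Big(\frac1a+\frac1b\Big)\ \ge\ \frac2{a+b}.$$
So the function $H(r,l)=rl/(r+l)$ is at most $(a+b)/2$, which is the upper area of $K'$.

Both partial derivatives of $H$ lie in $[0,1]$. Restoring $K\setminus K'$ therefore increases $H$ by at most the area of $K\setminus K'$, and increases the upper area by exactly that amount. Since $H(p,1-p)=p(1-p)$, the lemma follows. ∎

**Lemma 3.** Let $\|w_1\|=1$ and $w_{t+1}=w_t+z_t$, where $w_t\cdot z_t\le0$ and $\mathrm E_t\|z_t\|^2\le G^2$ with $G\ge1$. Here $\mathrm E_t$ conditions on the past. Call some fixed set of vectors *good*. Suppose there are a unit vector $v$ and $\gamma\in(0,1]$ such that $\mathrm E_t[v\cdot z_t]\ge\gamma$ whenever $w_t$ is not good. If $T\ge60G^2/\gamma^2$, then one of $w_1,\dots,w_T$ is good with probability at least $0.95$.

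*Proof.* Let $N$ be the number of updates before the first good iterate, capped at $T$, and let $n=\mathrm EN$. Summing over these updates gives
$$\mathrm E[v\cdot w_{N+1}]\ge\gamma n-1,\qquad \mathrm E\|w_{N+1}\|^2\le1+G^2n.$$
Either $\gamma n<1$ or $(\gamma n-1)^2\le1+G^2n$. In both cases $n\le3G^2/\gamma^2$. Markov's inequality gives $\Pr(N=T)\le0.05$. ∎

### A.1 Proof of Theorem 1 and Corollary 1

Let $w$ be normal to the hyperplane. If $v$ is parallel to $w$, the probability is $p$ or $1-p$, and we are done. Otherwise the pair $(w\cdot(X-\bar x),\,-v\cdot(X-\bar x))$ has a log-concave density $f$ on $\mathbb R^2$, and
$$\int_0^\infty rf(0,r)\,dr=\int_0^\infty rf(0,-r)\,dr.\tag{3}$$
We must show that the upper half-plane has mass at least $p(1-p)$. Since $0<p<1$, the vertical axis meets the interior of the support. The centroid of that section is the origin, so the origin is interior and $f(0)>0$.

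We use Ball's theorem (Ball, 1988; Brazitikos et al., 2014, Section 2.5). It states that if $f$ is integrable and log-concave with $f(0)>0$, not necessarily even, then for every $s>0$ the star body with radial function $\big(s\int_0^\infty r^{s-1}f(r\theta)\,dr\big)^{1/s}$ is convex.

Let $K$ be the closure of this body for $s=2$. In polar coordinates, the area of $K$ inside any cone at the origin equals the $f$-mass of that cone. By (3), the origin is the midpoint of the vertical chord of $K$. Lemma 2 now proves Theorem 1.

For Corollary 1, suppose $\Pr(\ell>0)>\Lambda(q)$. Then some hyperplane inside $\{\ell>0\}$ has mass $p\in(\Lambda(q),1/2]$ on one side. Its section centroid satisfies $\ell(\bar x)>0$, so $\ell_i(\bar x)>0$ for some $i$. Theorem 1 gives $\Pr(\ell_i>0)\ge p(1-p)>q$, a contradiction. ∎

### A.2 Proof of Theorem 2

Let $\nu_\tau$ be the law of
$$(Z,Y)=\big(h(x_+)-h(x_-),\ g(x_+)-g(x_-)\big)$$
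on the hard sets of $h+\tau g$. These sets are half-planes in the plane of scores, so $\nu_\tau$ has a log-concave density $f_\tau$ by (F1).

For $0\le s\le\tau$ put $p_{\tau,s}=\nu_\tau(Z+sY\le0)$. Lemma 1 gives
$$p_{\tau,\tau}=L(h+\tau g),\qquad p_{\tau,0}\le L(h),\qquad\nu_\tau(Y\le0)\le L(g).$$
By Fubini's theorem,
$$L(h+\tau g)-L(h)\ \le\ p_{\tau,\tau}-p_{\tau,0}=-\int_0^\tau\!\!\int yf_\tau(-sy,y)\,dy\,ds=-\int_0^\tau\rho_{\tau,s}\,\bar y_{\tau,s}\,ds .$$
Here $\rho_{\tau,s}$ is the density of $Z+sY$ at zero, and $\bar y_{\tau,s}$ is the second coordinate of the centroid of the section $\{Z+sY=0\}$.

As $\tau\to0$, the hard sets converge in measure to those of $h$. Each $\nu_\tau$ is at most $1/(\alpha\beta)$ times one fixed law with finite second moments. Hence, uniformly in $s\le\tau$, we have $p_{\tau,s}\to p$, and the standard deviations of $Z+sY$ and $Y$ tend to $\sigma_h$ and $\sigma_g$.

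Theorem 1 gives $\nu_\tau(Y\le\bar y_{\tau,s})\ge p(1-p)-o(1)$. Comparing with $\nu_\tau(Y\le0)\le L(g)$ and using (F2),
$$\bar y_{\tau,s}\ge\big(p(1-p)-L(g)\big)\sigma_g-o(1),\qquad \rho_{\tau,s}\ge\frac{p(1-p)}{\sqrt{12}\,\sigma_h}-o(1).$$
This proves the first statement.

For linear scorers, it shows that $L(v)\ge L(w)(1-L(w))$ whenever $v$ is not parallel to $w$. The parallel case follows from $L(-w)\ge1-L(w)$, which holds by Lemma 1. ∎

### A.3 Proof of Theorem 3

Assume (2). Fix a unit vector $v$ with $L(v)\le\mathrm{OPT}+\epsilon/2$, and call $w$ good if $\Psi(L(w))\le L(v)+\epsilon$. Put $\epsilon'=\epsilon/12$. Take $m$ of order $\epsilon^{-2}\ln(2d/(\kappa\epsilon))$, with a large enough constant.

**Size of the updates.** We have $w_1\cdot\mu\ge\|\mu\|-2$, and the scores under $w_1$ have standard deviation at most $\sqrt2$ in each class. Using (F3) with a threshold midway between the mean scores,
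$$\|\mu\|\ge2+3\ln(e/\zeta)\quad\Longrightarrow\quad w_1\text{ meets }(\zeta,\zeta).\tag{4}$$
For $\zeta=\kappa\epsilon/2$, equation (1) then gives $L(w_1)\le\epsilon$, so $w_1$ is good. To prove that a good iterate exists, we may therefore assume $\|\mu\|=\tilde O(1)$.

Let $n$ be the number of examples drawn in one iteration. Then $\|z_t\|\le\|\mu\|+2\max_{i\le n}\|x_i-\mathrm Ex_i\|$. By (F3) and a union bound,
$$\mathrm E_t\|z_t\|^2\le G^2:=C(\|\mu\|^2+d\ln^2n)=\tilde O(d).\tag{5}$$
The choice of $k$ ensures $w_t\cdot z_t\le0$. Almost surely no iterate is zero.

**One iteration.** Condition on the past and on the $(m+1)$-th extreme score in each class. If nothing is discarded from a class, this cutoff is infinite. The kept examples, in random order, are then independent draws from the hard sets of $w_t$ for some window $(\hat\alpha,\hat\beta)$. The $m$ differences are thus i.i.d. from a law $\nu$, which is log-concave by (F1).

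Let $F$ be the distribution function of $w_t\cdot z$ under $\nu$, and let $\hat F$ be its empirical version. Call the iteration *typical* if
$$|\hat\alpha/\alpha-1|\le\epsilon',\qquad|\hat\beta/\beta-1|\le\epsilon',\qquad\sup|\hat F-F|\le\epsilon'.$$
By the Chernoff and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities, given the past, this fails with probability at most $\delta=6e^{-cm\epsilon^2}$.

In a typical iteration, the uniform laws on the two windows are within $2\epsilon'$ in total variation. By (1), $|L_{\hat\alpha,\hat\beta}(u)-L(u)|\le2\epsilon'$ for every $u\ne0$. Together with Lemma 1, this gives
$$|\hat L_t-L(w_t)|\le3\epsilon',\qquad\nu(v\cdot z\le0)\le L(v)+2\epsilon'.\tag{6}$$

**Progress.** Suppose $w_t$ is not good and the iteration is typical. Then $L(w_t)>\epsilon$, so $k\ge1$. Condition also on the scores of all $m$ differences. These scores and the cutoffs determine whether the iteration is typical and which difference is selected. So the conditional mean of $z_t$ is the section centroid $\bar z$ of $\nu$ at the selected score.

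The mass $p=F(w_t\cdot z_t)$ below this section is within $4\epsilon'$ of $\min(L(w_t),1/2)$. By Theorem 1 and (6),
$$\nu(v\cdot z\le v\cdot\bar z)-\nu(v\cdot z\le0)\ \ge\ \Psi(L(w_t))-L(v)-6\epsilon'\ \ge\ \epsilon/2 .$$

By (2), $v\cdot x$ has standard deviation at least $1/2$ in one of the classes. Its density in that class is at most $2$ by (F2), and at most $4/\kappa$ after conditioning on the hard set. Convolution preserves this bound, so it also holds for $v\cdot z$ under $\nu$. It follows that $v\cdot\bar z\ge\kappa\epsilon/8$.

Bounding the atypical case by Cauchy–Schwarz, we get
$$\mathrm E_t[v\cdot z_t]\ \ge\ (1-\delta)\frac{\kappa\epsilon}8-G\sqrt\delta\ \ge\ \frac{\kappa\epsilon}{16}$$
whenever $w_t$ is not good.

**Conclusion.** By Lemma 3, with $T=\tilde O(d/(\kappa\epsilon)^2)$ some iterate is good with probability at least $0.95$. All iterations are typical except with probability $T\delta\le0.02$, and (2) fails with probability at most $0.01$.

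By (6), the loss of $\hat w$ exceeds that of the good iterate by at most $6\epsilon'=\epsilon/2$. Since $\Psi$ is nondecreasing and 1-Lipschitz, $\Psi(L(\hat w))\le\mathrm{OPT}+2\epsilon$. The second bound follows from $\Lambda(q)\le q+4q^2$. ∎

### A.4 Proof of Theorem 4

**Part (i).** Assume (2), and let the unit vector $v$ meet all targets. Take $m$ of order $\epsilon^{-2}\ln(d/\epsilon)$, with a large enough constant. For the analysis, let the process continue with $z_t=0$ in an iteration that would return.

Call an iteration typical if both empirical score distributions are uniformly within $\epsilon$ of the true ones. By DKW this fails with probability $\delta\le4e^{-2m\epsilon^2}$. In a typical iteration, the positive chosen for $(a,b)$ has lower tail mass
$$p\in[a^\sharp+3\epsilon,\ a^\sharp+6\epsilon],$$
and the same holds for the upper tail mass of the negative, with $b$ in place of $a$. So a vector returned in a typical iteration has the claimed property.

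For $a\le1/5$ we have $\Psi(a^\sharp)=a(1+a-4a^2-4a^3)\ge a$. Also $\Psi'\ge1/3$ on $[0,a^\sharp+3\epsilon]$, and $p<1/2$. Hence $p(1-p)\ge a+\epsilon$.

Consider a typical iteration that updates on the target $(a,b)$, and condition on all scores. The conditional mean of $z_t$ is $\bar x_+-\bar x_-$, a difference of section centroids of $P_+$ and $P_-$. Let $\theta$ be a threshold with which $v$ meets $(a,b)$, and let $\sigma_\pm$ be the standard deviations of $v\cdot x_\pm$.

By Theorem 1, $P_+(v\cdot x\le v\cdot\bar x_+)\ge a+\epsilon$, whereas $P_+(v\cdot x\le\theta)\le a$. So (F2) gives $v\cdot\bar x_+\ge\theta+\epsilon\sigma_+$. In the same way, $v\cdot\bar x_-\le\theta-\epsilon\sigma_-$. By (2),
$$v\cdot(\bar x_+-\bar x_-)\ge\epsilon/\sqrt2 .$$

Call $w$ good if an iteration started at $w$ returns with probability at least $0.98$. If $w_1$ meets $(\epsilon,\epsilon)$, it is returned in every typical iteration and is therefore good. By (4), we may thus assume that (5) holds. When $w_t$ is not good,
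$$\mathrm E_t[v\cdot z_t]\ge(0.02-\delta)\,\epsilon/\sqrt2-G\sqrt\delta\ge\epsilon/100 .$$
Lemma 3 applies with $T=\tilde O(d/\epsilon^2)$. The total failure probability is at most $0.05+0.02+T\delta+0.01\le0.1$.

**Part (ii).** Let $r=\lceil1/\epsilon\rceil$. The grid $\{(i\alpha/r,j\beta/r):1\le i,j\le r\}$ has at most $4^r$ upward-closed subsets. Run Algorithm 2 with accuracy $\kappa\epsilon$ on each of them, using the same examples for all runs.

Fix $v$ with $L(v)\le\mathrm{OPT}+\epsilon$. One of the subsets consists of exactly the grid points that $v$ meets. Let $w$ be the output of that run, which succeeds with probability at least $0.9$.

If $v$ meets a point $(a,b)$ of the window, it also meets the grid point obtained by rounding up. By part (i), $w$ then meets
$$\Phi(a,b)=\big((1+2\alpha)a+8\epsilon\alpha,\ (1+2\beta)b+8\epsilon\beta\big).$$
Apart from two strips of total relative area at most $16\epsilon$, every point of the window is the image under $\Phi$ of a point of the window. The Jacobian of $\Phi$ is $(1+2\alpha)(1+2\beta)$. So (1) gives
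$$L(w)\le(1+2\alpha)(1+2\beta)L(v)+16\epsilon.$$

Finally, estimate the loss of every output as in steps 1–3 of Algorithm 1, on one fresh batch with $m=O(\epsilon^{-3})$, and return the best. By (6) and a union bound, all estimates are within $\epsilon$ with probability at least $0.9$. ∎

### A.5 Proof of Theorem 5

Exchanging the classes and replacing $x$ by $-x$ exchanges $\alpha$ and $\beta$. So assume $\alpha\ge\beta$. Put $s=\eta\alpha$ and $M=6k$.

**A truncated law with Gaussian moments.** Let $\varphi$ be the standard normal density. Choose $\psi_0,\dots,\psi_M\in C_c^\infty(-1,1)$ with $\int t^i\psi_j=\mathbb I(i=j)$ for $i\le M$. For $R>1$ define
$$A=\varphi\,\mathbb I_{[-R,R]}+\sum_{j=0}^M\Big(\int_{|t|>R}t^j\varphi(t)\,dt\Big)\psi_j .$$
Its moments of order $0,\dots,M$ are those of $\varphi$. As $R\to\infty$, the correction tends to zero in $C^2$, while $(\ln\varphi)''=-1$. So for some $R=R(k)$, the function $A$ is a log-concave density on $[-R,R]$.

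**The instances.** Negatives are uniform on the ball of radius $s^3$ about the origin. Positives are $x_+=(\xi-s,\,y)$, where $\xi$ is standard exponential and independent of $y\in\mathbb R^{d-1}$.

In the *null* instance, $y$ is standard normal. In the instance indexed by a unit vector $u$, the coordinate $u\cdot y$ has density $A$, and the orthogonal component is an independent standard normal. All these laws are log-concave.

For a unit vector $w$, let $e(w)=P_+(w\cdot x\le0)$. The positive score has variance $1$, so its density is at most $1$ by (F2). Hence
$$\big|\alpha L(w)-\min\{\alpha,e(w)\}\big|\le s^3.\tag{7}$$

**The optimum of instance $u$.** Take $w$ proportional to $(1,-su/R)$. The variable $V=s(1+u\cdot y/R)$ lies in $[0,2s]$, and
$$e(w)=\mathrm E[1-e^{-V}]\le s-\frac{s^2}2\Big(1+\frac1{R^2}\Big)+\frac43s^3.\tag{8}$$
In particular, $\mathrm{OPT}\le\eta$ when $s$ is small.

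**The null instance.** We claim that, for $s$ small enough in terms of $R$, every $w\ne0$ has
$$e(w)\ge s-\frac{s^2}2\Big(1+\frac1{4R^2}\Big).\tag{9}$$
If the first coordinate of $w$ is nonpositive, then $e(w)\ge e^{-s}/2\ge s$. Otherwise $e(w)=\mathrm E\,\omega(s(1+\theta N))$ for some $\theta\ge0$, where $N$ is standard normal and $\omega(t)=1-e^{-t_+}\ge t_+-t^2/2$. There are three cases.

- If $\theta\le1/(2R)$, use $t_+\ge t$ to get (9).
- If $1/(2R)\le\theta\le20$, then $\mathrm E(1+\theta N)_+\ge1+c_R$ for some $c_R>0$. So $e(w)\ge(1+c_R)s-201s^2\ge s$.
- If $\theta\ge20$, then $e(w)\ge\Pr(N\ge1)\,\omega(21s)\ge s$.

**Indistinguishability.** Let $r_u=(A/\varphi)(u\cdot y)-1$, and take inner products in $L^2$ of the null positive law. The function $A/\varphi-1$ is bounded and has no Hermite component of degree at most $M$. Hence $|\langle r_u,r_{u'}\rangle|\le C_k|u\cdot u'|^{M+1}$.

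For independent uniform $u,u'$ and any query $\phi$, Cauchy–Schwarz gives
$$\mathrm E_u\langle\phi,r_u\rangle^2=\big\langle\phi\otimes\phi,\ \mathrm E_u[r_u\otimes r_u]\big\rangle\le\big(\mathrm E_{u,u'}\langle r_u,r_{u'}\rangle^2\big)^{1/2}\le C_k'\,d^{-(M+1)/2}.$$
Here $\langle\phi,r_u\rangle$ is the difference between the values of the query in instance $u$ and in the null instance.

Run the algorithm with exact null answers, and let $w$ be its output. Treat $\mathbb I(w\cdot x\le0)$ as one more query. By Markov's inequality and a union bound, all $d^k+1$ null values are within $d^{-k}$ of their values in instance $u$, except with probability $O_k(d^{-1/2})$.

On this event, the null answers are valid for instance $u$, and (7)–(9) give
$$\alpha\big(L(w)-\mathrm{OPT}\big)\ \ge\ \frac{3s^2}{8R^2}-4s^3-d^{-k}\ \ge\ \frac{s^2}{4R^2}$$
for small $s$ and large $d$. Averaging over $u$ yields one instance on which this has probability at least $0.9$. Since $s^2/\alpha=\alpha\eta^2$, the theorem follows. ∎

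### A.6 Proof of Proposition 1

Let the positives be uniform on $[-1,D]\times[-1,2]$ with $D$ large. For the moment, place all negatives at the origin. Both surrogates then equal $\mathrm E(1-w\cdot x_+)_+^2$.

Let $S=[-1,\infty)\times[-1,2]$. For $w=(1,a)$, the misordered part of $S$ has area $\int_{-1}^2(1-ay)_+dy$. This has its unique minimum, equal to $2$, at $a=1$. Hence $\mathrm{OPT}\le2/(3(D+1))$.

The function $J(w)=\int_S(1-w\cdot x)_+^2dx$ is convex, lower semicontinuous and coercive. It is finite and strictly convex exactly where the first coordinate of $w$ is positive. Its unique minimizer $w^\circ$ satisfies
$$\int_Sx\,(1-w^\circ\cdot x)_+\,dx=0.$$

Suppose $w^\circ$ were a multiple of $(1,1)$. The weight $(1-w^\circ\cdot x)_+$ would then be supported on the intersection of $S$ with a right isosceles triangle at the corner $(-1,-1)$, with legs of some length $l$.

- If $l\le3$, the weighted centroid is $(l/4-1)(1,1)\neq0$.
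- If $l>3$, the triangle is truncated on one side only, so the weighted centroid is off the diagonal.

Both cases contradict the optimality condition. So the misordered area of $w^\circ$ is $2+c'$ for an absolute constant $c'>0$.

For large $D$, the surrogate is proportional to $J$ near $w^\circ$. By convexity, $w^\circ$ is its unique minimizer, and its true loss is $(2+c')/(3(D+1))$.

Finally, spread the negatives uniformly over a disc whose radius tends to zero. Both surrogates are convex and converge locally uniformly, so their minimizers converge to $w^\circ$. The true losses converge uniformly over unit vectors. A small enough disc proves the proposition with $c=c'/4$. ∎
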